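# Unbalanced Weights Make the Push-Pull Primal-Dual Algorithm Converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The push-pull primal-dual algorithm of Gong and Zhang is a distributed form of the Arrow–Hurwicz method, which fails on simple linear programs. We ask whether the mixing weights alone can remove this failure, and answer the question for static directed networks. Two Poisson equations assign to each agent a number, which we call its lead. For stepsizes $\alpha_0(k+1)^{-\beta}$ with $\beta>1/4$, the unmodified algorithm converges on all smooth convex problems with coupled constraints if and only if $\beta\le1/2$ and all agents have the same lead, larger than $1/2$. Doubly stochastic weights never have this property, but every strongly connected digraph with at least two nodes carries weights that do. For such weights and a fixed stepsize, we prove linear convergence under an error bound, without strong convexity. In the absence of set constraints, we also determine when the stepsize can be chosen from the Lipschitz constant alone.

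**Keywords:** Distributed optimization, coupled constraints, push-pull method, Arrow–Hurwicz method, unbalanced weights, convergence.

## 1 Introduction

Let $m\ge2$ agents, linked by a directed network, cooperate to solve
$$
\min_{x\in\mathcal X}\ \sum_{i=1}^m f_i(x)\qquad\text{s.t.}\quad\sum_{i=1}^m h_i(x)\in\mathbb K=\mathbb R^p_-\times\{0_q\}.\tag{1}
$$
Here $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $f_i,h_i$ are private to agent $i$.

Gong and Zhang [1] treat (1) by projected gradient descent-ascent on the Lagrange function. They mix the estimates with a row-stochastic matrix $A$ and the gradient trackers with a column-stochastic matrix $B$. For one agent this is the Arrow–Hurwicz method [2], which spirals away from the saddle point of a bilinear function. The freedom to take $A\ne B$ is normally a convenience for directed graphs. This paper asks whether it can do more: *for which pairs $(A,B)$, if any, does the distributed algorithm converge although the centralized one does not?*

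### 1.1 Related Work

The classical repairs of the Arrow–Hurwicz method add an extragradient or optimistic step [3, 4, 5]. Their stability regions on bilinear problems were computed in [6]. With diminishing stepsizes, [7] requires the products of the extrapolation and update steps to be non-summable; our condition $\beta\le1/2$ is of that kind. Closest in spirit to our question is [8], which makes descent-ascent converge through the stepsizes alone. Those stepsizes must be time-varying, different for the two variables, and sometimes negative.

Distributed methods for general convex-concave problems typically build such a repair into the iteration. Examples are the perturbation points of [9] on balanced networks, and the reflected gradients of [10] and their recent acceleration [11] on undirected networks. A different algorithm for coupled constraints on time-varying digraphs is given in [12]. Plain descent-ascent with gradient tracking was analyzed in [13], assuming strong concavity and doubly stochastic weights.

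The push-pull method is due to [14, 15]. A projected version converges linearly for strongly convex minimization when a lazy update is added [16]. That paper also shows that the usual error recursions break down without the lazy update.

### 1.2 Main Contribution

There are three contributions. First, we characterize the weights for which the algorithm of [1] converges on every problem. This also shows that its convergence theorem needs correction (Remark 1). Second, we construct such weights on every strongly connected digraph. Third, we settle for these weights the fixed stepsize question raised at the end of [1], under an error bound.

The results require no extrapolation, lazy update, strong convexity or balanced graph. To our knowledge, it has not been observed before that mixing weights can replace extrapolation. We treat static networks only, and we do not claim to match the accelerated rates of [11] on undirected graphs.

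### 1.3 Organization of This Paper

Section 2 recalls the algorithm and defines the leads. Section 3 states and proves the theorems, using four lemmas established in the appendices. Section 4 gives two examples, and Section 5 concludes.

## 2 Algorithm

### 2.1 Notations and Notions

Points of $\mathbb R^d$ are rows, and $Z_i$ is the $i$-th row of $Z\in\mathbb R^{m\times d}$. We use the Frobenius inner product and norm, and also $\langle Z,Z'\rangle_u=\sum_iu_i\langle Z_i,Z'_i\rangle$. The all-ones column is $\mathbf 1$, and $M^+$ is the pseudoinverse of $M$. The projection onto $\Omega$ and its normal cone are $P_\Omega$ and $N_\Omega$. For any sequence, $\Delta Z^k=Z^{k+1}-Z^k$.

**Assumption 1 (Weights).** The digraph $G$ is strongly connected, $A$ is row-stochastic and $B$ is column-stochastic. The entries $A_{ij}$ and $B_{ij}$ are positive exactly when $i=j$ or $G$ has an edge $j\to i$.

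Let $u,v$ be the positive stochastic vectors with $u^\top A=u^\top$ and $Bv=v$. Put
$$
\theta=u^\top v,\qquad \pi_i=u_iv_i/\theta,\qquad \Pi=I-\mathbf 1u^\top,\qquad M=(I-B)(I-A).
$$
The matrices $A-\mathbf 1u^\top$ and $B-v\mathbf 1^\top$ have spectral radius less than one.

### 2.2 Saddle Point Problem

The functions $f_i$ and the inequality components of $h_i$ are convex and differentiable, and the equality components are affine. Let $\mathcal L_i(x,\lambda)=f_i(x)+\lambda^\top h_i(x)$, and let $Q\subseteq\mathbb R^p_+\times\mathbb R^q$ be closed and convex. For $w=(x,\lambda)\in\Omega=\mathcal X\times Q\subseteq\mathbb R^d$, define
$$
F_i(w)=\big(\nabla_x\mathcal L_i(x,\lambda),-h_i(x)\big),\qquad F=\sum_iF_i,\qquad \operatorname{res}(w)=\operatorname{dist}\big(0,F(w)+N_\Omega(w)\big).
$$
The last quantity is the tangent residual of [17]. It vanishes exactly on the set $\Omega^*$ of saddle points of $\sum_i\mathcal L_i$ over $\Omega$.

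**Assumption 2 (Problem).** Each $F_i$ is monotone and $L$-Lipschitz on the closed convex set $\Omega$, and $\Omega^*\neq\emptyset$.

Monotonicity follows from convexity. The rest holds in the setting of [1]: compact $\mathcal X$, Lipschitz gradients, Slater's condition, and a set $Q$ that bounds the inequality multipliers. If this bound strictly exceeds the norms of the optimal multipliers, $\Omega^*$ is the set of primal-dual solutions of (1). Our convergence proofs use only Assumption 2, so they cover monotone variational inequalities as well.

### 2.3 The Distributed Algorithm and Its Leads

Let $\mathbf F(w)$ be the matrix with rows $F_i(w_i)$.

**Algorithm 1 ([1], static network).** Choose $w_i^0\in\Omega$, set $\eta^0=\mathbf F(w^0)$, and iterate
$$
w_i^{k+1}=P_\Omega\big((Aw^k)_i-\alpha_k\eta_i^k\big),\qquad \eta^{k+1}=B\eta^k+\mathbf F(w^{k+1})-\mathbf F(w^k).\tag{2}
$$
By induction, $\mathbf 1^\top\eta^k=\mathbf 1^\top\mathbf F(w^k)$ for all $k$.

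**Definition 1 (Lead).** Let $\ell^A,\ell^B\in\mathbb R^m$ be the unique solutions of the Poisson equations
$$
(I-A)\ell^A=\frac v\theta-\mathbf 1,\quad u^\top\ell^A=0;\qquad (I-B^\top)\ell^B=\frac u\theta-\mathbf 1,\quad v^\top\ell^B=0.\tag{3}
$$
The *lead* of agent $i$ is $\ell_i=\ell_i^A+\ell_i^B$. The pair $(A,B)$ has *common lead $c$* if $\ell=c\mathbf 1$.

Informally, agent $i$ runs $\ell^A_i$ iterations ahead of the network average, as in an extragradient method. Its gradient also acts on the average $\ell_i^B$ iterations early, as in an optimistic method. An explicit step lags by half an iteration, and the lead has to outweigh this lag.

If $B$ is doubly stochastic then $\ell^A=0$, and if $A$ is doubly stochastic then $\ell^B=0$. In either case, (3) forces any common lead to be zero.

## 3 Main Results

Our test problems, with $J\in\mathbb R^m$ and $\mathbf 1^\top J\ne0$, are
$$
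\mathcal X=[-1,1],\qquad f_i=0,\qquad h_i(x)=J_ix,\qquad \mathbb K=\{0\},\qquad Q=\mathbb R.\tag{4}
$$
They satisfy Slater's condition and have the unique saddle point $(0,0)$.

**Theorem 1.** *Let Assumption 1 hold, and let $\alpha_k=\alpha_0(k+1)^{-\beta}$ with $\alpha_0>0$ and $\beta>1/4$. The following are equivalent.*

1. *For every problem satisfying Assumption 2 and every initial point, all the sequences $\{w_i^k\}$ converge to one point of $\Omega^*$.*
2. *The same holds for every problem (4).*
3. *$\beta\le1/2$, and $(A,B)$ has a common lead $c>1/2$.*

*In that case $\sum_k\alpha_k^2\operatorname{res}(w_i^{k+1})^2<\infty$. In particular, $\min_{k\le K}\max_i\operatorname{res}(w_i^k)=O(K^{\beta-1/2})$ when $\beta<1/2$.*

**Theorem 2.** *(a) Every strongly connected digraph with $m\ge2$ nodes carries weights that satisfy Assumption 1 and have a common lead $c>1/2$.*

*(b) Let $G$ be undirected and connected, and let $\Lambda$ be a symmetric weighted Laplacian of $G$ with $\Lambda_{ii}\le1$. Let $\Xi$ be diagonal with entries in $(0,1)$, not all equal. For*
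$$
A=I-\Xi\Lambda,\qquad B=I-\Lambda(I-\Xi),
$$
*the matrix $M$ is symmetric and there is a common lead $c=(u-v)^\top\Lambda^+(u-v)/\theta>0$. Replacing $\Lambda$ by $t\Lambda$, $0<t\le1$, replaces $c$ by $c/t$.*

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $(A,B)$ have a common lead $c>1/2$, and let $\alpha_k\equiv\alpha$. Fix $w^*\in\Omega^*$ and put $R_0=\|w^0-\mathbf 1w^*\|+\|\mathbf F(w^0)\|/L$. There are $C,\gamma>0$, depending only on $(A,B)$, with the following properties.*

*(a) Suppose that*
$$
\operatorname{dist}(w,\Omega^*)\le\kappa\operatorname{res}(w)\tag{5}
$$
*for all $w\in\Omega$ with $\|w-w^*\|\le CR_0$, and put $\chi=1+\kappa L$. If $\alpha\le\gamma/(L\chi)$, there is $w^\infty\in\Omega^*$ such that*
$$
\|w_i^k-w^\infty\|\le CR_0\exp\big(-\gamma(\alpha L/\chi)^2k\big)\quad\text{for all }i,k.
$$

*(b) Suppose that $M$ is symmetric, $\Omega=\mathbb R^d$ and $\alpha\le\gamma/L$. Then, without (5), all $\{w_i^k\}$ converge to one point of $\Omega^*$, and $\sum_{k\ge1}\operatorname{res}(w_i^k)^2\le CR_0^2/\alpha^2$.*

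*(c) Suppose that $M$ is not symmetric. For every large $\kappa$ there is a problem (1) with $\Omega=\mathbb R^4$ and $L=1$, satisfying (5) everywhere, on which the iterates are unbounded from almost every initial point whenever $C/\kappa\le\alpha\le\gamma$.*

**Remark 1.** Theorem 1 of [1] asserts convergence when $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. Taking $1/2<\beta\le1$ above shows that this fails for every static pair $(A,B)$. Step 3 of that proof infers convergence of the iterates from convergence of $\mathcal L(\bar x^k,\lambda^*)$ and $\mathcal L(x^*,\bar\lambda^k)$, where $\mathcal L=\sum_i\mathcal L_i$. On (4), both quantities vanish identically.

**Remark 2.** If $F$ is affine and $\Omega$ is polyhedral, (5) holds for some $\kappa$ whenever $\operatorname{res}(w)$ is small enough [18, Proposition 1]. It therefore holds on each bounded set, with a larger $\kappa$. Thus Theorem 3(a) gives linear convergence for linear and convex quadratic programs on every strongly connected digraph. By (c), its stepsize bound has the right order whenever $M\ne M^\top$.

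### 3.1 Convergence Analysis

Unless stated otherwise, $C,\gamma>0$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $(A,B)$. They may change from line to line. The stepsizes are nonincreasing, and Lemmas 1–3 concern indices with $\varepsilon_k:=\alpha_kL\le1$.

Translate a chosen $w^*\in\Omega^*$ to the origin, and define
$$
\begin{gathered}
\bar w^k=u^\top w^k,\qquad \sigma^k=\Delta w^k,\qquad \delta^k=\Delta\bar w^k,\qquad \mu^k=\Pi w^k-\ell^A\delta^k,\\
y^k=\alpha_k\eta^k,\qquad \bar y^k=\mathbf 1^\top y^k,\qquad e^k=y^k-v\bar y^k,\\
g^k=\alpha_k\big(\mathbf F(w^k)-\mathbf F(0)\big),\qquad H^k=\alpha_{k+1}\big(\mathbf F(w^{k+1})-\mathbf F(w^k)\big),\\
\tau_k=(\alpha_k-\alpha_{k+1})\big(\|\eta^k\|+L\|w^k\|+\|F(0)\|\big).
\end{gathered}
$$
With $V=\operatorname{diag}(v)$, iteration (2) gives
$$
w^{k+1}=Aw^k-y^k-V\nu^k,\qquad \nu_i^k\in N_\Omega(w_i^{k+1}),\tag{6}
$$
$$
\Delta y^k=(B-I)e^k+H^k+O(\tau_k),\qquad \Delta g^k=H^k+O(\tau_k),\tag{7}
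$$
$$
e^{k+1}=\tfrac{\alpha_{k+1}}{\alpha_k}(B-v\mathbf 1^\top)e^k+(I-v\mathbf 1^\top)H^k.\tag{8}
$$
We have $\|H^k\|\le\varepsilon_k\|\sigma^k\|$. By monotonicity, $\langle H^k,\sigma^k\rangle$, $\langle g^k,w^k\rangle$ and each $\langle\Delta\nu_i^k,\sigma_i^{k+1}\rangle$ are nonnegative.

Fix a positive integer $T\ge\max_{i,j}|\ell_i^A-\ell_j^A|$ and put
$$
\begin{gathered}
\rho_k=\big(\|\Pi\sigma^k\|^2+\|\Delta\sigma^k\|^2+\langle\Delta\nu^k,\sigma^{k+1}\rangle\big)^{1/2},\qquad r_k=\rho_k+\|e^k\|+\|H^k\|+\tau_k,\\
\hat r_k=\sum_{l=k}^{k+T}r_l,\qquad a_k=\|\sigma^k\|+\|e^k\|,\qquad b_k=\|\delta^k\|+\hat r_k.
\end{gathered}
$$
Thus $a_k,b_k$ measure the speed of the network, and $r_k,\hat r_k$ measure its departure from uniform motion.

By (6) and (7), the increments $\Delta y^k,\Delta e^k,\Delta g^k,\Delta\nu^k$ are all $O(r_k)$. Since $P_\Omega$ is nonexpansive, $\|\sigma^{k+1}\|\le\|A\sigma^k-\Delta y^k\|$. Together with (6)–(8), this yields
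$$
a_{k+1}+r_k\lesssim a_k+\tau_k.\tag{9}
$$

The first lemma shows that the motion is nearly uniform. The second shows that the agents keep the offsets $\ell^A$ in spite of the projections. Neither needs a condition on the leads.

**Lemma 1.** *For $s\le N$,*
$$
\sum_{s\le k<N}r_k^2+a_N^2\lesssim a_s^2+\sum_{s\le k<N}\big(\varepsilon_k^2a_k^2+\tau_ka_k+\tau_k^2\big).
$$

**Lemma 2.** *We have $\|\mu^k\|\lesssim\hat r_k$ and, for every $i$,*
$$
a_k+\|\Pi w^k\|+\|\nu_i^k+\bar y^k\|+\alpha_k\operatorname{res}(w_i^{k+1})\lesssim b_k.\tag{10}
$$

The third lemma turns a common lead into descent.

**Lemma 3.** *If $(A,B)$ has a common lead $c>1/2$, there is a real sequence $\{E_k\}$ such that*
$$
E_k=\frac{\|\bar w^k\|^2}{2\theta}+O\big((\varepsilon_k\|\bar w^k\|+b_k)(\|\bar w^k\|+b_k)\big),\tag{11}
$$
$$
\Delta E_k+\gamma b_k^2\le C\hat r_k^2+C(\varepsilon_k\hat r_k+\tau_k)\|\bar w^k\|.\tag{12}
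$$
*If $\Omega=\mathbb R^d$ and the stepsize is constant, the last term of (12) can be replaced by $\langle g^k,\mu^k\rangle$.*

For the negative results we take $f_i=0$ and equality constraints with $h_i(x)=J_ix$, where the $J_i$ are real symmetric $n\times n$ matrices. Identifying $(x,\lambda)$ with the column $x+\mathrm i\lambda$ gives $F_i(w)=-\mathrm iJ_iw$. Without projections, a mode $w^k=(1+\omega)^kw$ of (2) with stepsize $\alpha$ satisfies $\mathcal P(\omega)w=0$, where
$$
\mathcal P(\omega)=\big((1+\omega)I-B\big)\big((1+\omega)I-A\big)\otimes I_n-\mathrm i\alpha\omega\operatorname{diag}(J_1,\dots,J_m).
$$

**Lemma 4.** *For small $\alpha$ and small $\omega\ne0$, $\mathcal P(\omega)$ is singular if and only if $\Phi(\omega,\alpha)$ is singular, where $\Phi$ is analytic near $(0,0)$ and, uniformly for bounded $J_i$,*
$$
\Phi=\frac\omega\theta I_n-\mathrm i\alpha\sum_i(1+\omega\ell_i)J_i+\alpha^2\omega\sum_{i,j}M^+_{ij}J_iJ_j+O\big(|\omega|^2(|\omega|+|\alpha|)\big).
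$$

The lemmas are proved in Appendices A–D.

**Proof of Theorem 1.** Clearly statement 1 implies statement 2. Steps 1–3 derive statement 1 from statement 3, and Step 4 derives statement 3 from statement 2. In Steps 1–3, constants may also depend on the problem, $w^0$, $w^*$, $\alpha_0$ and $\beta$.

**Step 1: A priori bounds.** Let $D_k=1+\max_{l\le k}\|w^l\|$. The sequence $(I-v\mathbf 1^\top)\eta^k$ obeys a stable linear recursion with input $O(D_k)$, and $\mathbf 1^\top\eta^k=O(D_k)$. So $\|\eta^k\|\lesssim D_k$.

The rows of $Aw^k$ lie in $\Omega$, hence $\|w^{k+1}-Aw^k\|\le\alpha_k\|\eta^k\|$. It follows that $D_{k+1}\lesssim D_k$ and
$$
\Pi w^{k+1}=(A-\mathbf 1u^\top)\Pi w^k+O(\alpha_kD_k).
$$
As $\alpha_k$ decays polynomially, $\|\Pi w^k\|\lesssim\alpha_kD_k$. Using (9) and (11), we obtain for large $k$
$$
a_k+b_k\lesssim\alpha_kD_k,\qquad \tau_k\lesssim(\alpha_k-\alpha_{k+1})D_k,\qquad E_k=\frac{\|\bar w^k\|^2}{2\theta}+O(\alpha_kD_k^2).\tag{13}
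$$

**Step 2: Descent over dyadic blocks.** Let $s$ be large and $s<N\le2s$. Put $S^2=\sum_{s\le k<N}b_k^2$ and $R^2=\sum_{s\le k<N}\hat r_k^2$. Lemma 1 on $[s,N+T]$, with (10) and (13), gives $R^2\lesssim\alpha_s^2(D_N^2+S^2)$. Summing (12), we get
$$
E_N-E_s+\gamma S^2\le C\big(R^2+\alpha_s\sqrt s\,RD_N+\alpha_sD_N^2\big)\le Ct_s(D_N^2+S^2),
$$
where $t_s=\alpha_s^2\sqrt s+\alpha_s$.

Since $\beta>1/4$, we have $t_s\to0$ and $\sum_{j\ge0}t_{2^js}\lesssim t_s$. Absorb $Ct_sS^2$ into the left side, add over consecutive dyadic blocks, and use (13). For large $s$ and all $N>s$, this gives
$$
\|\bar w^N\|^2+\gamma\sum_{s\le k<N}b_k^2\le\|\bar w^s\|^2+Ct_sD_N^2.\tag{14}
$$

**Step 3: Convergence.** From (14) and $\|\Pi w^k\|\lesssim\alpha_kD_k$ we get $D_N^2\lesssim D_s^2+t_sD_N^2$. Fixing a large $s$ shows that $\{D_N\}$ is bounded. Then $\Pi w^k\to0$ and $\sum_kb_k^2<\infty$, and (10) gives the residual estimate.

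Letting $N\to\infty$ and then $s\to\infty$ in (14) shows that $\lim_k\|\bar w^k-w^*\|$ exists. This holds for every $w^*\in\Omega^*$.

Since $\beta\le1/2$, we have $\sum_k\alpha_k^2=\infty$, so $\operatorname{res}(w_1^k)\to0$ along a subsequence. The graph of $N_\Omega$ is closed, so $\{\bar w^k\}$ has a cluster point in $\Omega^*$. Taking this point as $w^*$ proves statement 1.

**Step 4: Necessity.** Suppose that statement 3 fails, and consider (4) with $\mathbf 1^\top J=1$. If the condition on the leads fails, choose $J$ so that also $\ell^\top J\le1/2$. This is possible whether or not $\ell$ is constant. Constants may now depend on $J$. Scaling $J$ has the same effect on $\{w^k\}$ as scaling the stepsizes, so we may assume that $\alpha_0$ is as small as needed.

By Lemma 4 and the implicit function theorem, $\Phi$ has a unique small root
$$
\omega(\alpha)=\mathrm i\theta\alpha-\theta^2(\ell^\top J)\alpha^2+O(\alpha^3).
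$$
Let $z(\alpha)=1+\omega(\alpha)$. Conjugating $\mathcal P$ shows that $\overline{z(\alpha)}=z(-\alpha)$. So $|z(\alpha)|^2$ is even and analytic, and
$$
|z(\alpha)|^2=1+\theta^2(1-2\ell^\top J)\alpha^2+O(\alpha^4).\tag{15}
$$
Either $\sum_k\alpha_k^2<\infty$, or $\ell^\top J\le1/2$ and $\sum_k\alpha_k^4<\infty$. In both cases $\sum_k(1-|z(\alpha_k)|)_+<\infty$.

The state $Z^k=(w^k,\eta^k)$ lies in the complex vector space $\{\mathbf 1^\top\eta=\mathbf 1^\top\mathbf F(w)\}$. Let $\mathcal T_\alpha$ be the unprojected iteration on this space. In the coordinates $(w,(I-v\mathbf 1^\top)\eta)$, the map $\mathcal T_0$ is block triangular with diagonal blocks $A$ and $B|_{\mathbf 1^\perp}$. Hence $1$ is a simple eigenvalue, with left eigenvector $\Psi_0(Z)=u^\top w$, and the other eigenvalues lie in the open unit disc.

If $\mathcal P(\omega(\alpha))w=0$ with $w\neq0$, then $(w,(A-z(\alpha)I)w/\alpha)$ is an eigenvector of $\mathcal T_\alpha$ in this space. So $z(\alpha)$ is the continuation of the eigenvalue $1$. Let $\Psi_\alpha$ be the corresponding left eigenvector, analytic in $\alpha$.

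Start from $w^0=\mathbf 1$. Even with the projection, $Z^{k+1}=\mathcal T_0Z^k+O(\alpha_k\|Z^k\|)$. Let $Z^k_\circ$ be the stable spectral component of $Z^k$, measured in a norm in which $\mathcal T_0$ contracts it by a factor $\varrho<1$. Choose $K\ge1$ with $\|Z^0_\circ\|\le K|\Psi_0(Z^0)|$. If $\|Z_\circ^k\|\le K|\Psi_0(Z^k)|$, then
$$
\|Z_\circ^{k+1}\|\le(\varrho+C\alpha_0)K|\Psi_0(Z^k)|,\qquad |\Psi_0(Z^{k+1})|\ge(1-CK\alpha_0)|\Psi_0(Z^k)|.
$$
For small $\alpha_0$ the inequality therefore persists. Consequently $\|Z^k\|$, $|u^\top w^k|$ and $|\Psi_{\alpha_k}(Z^k)|$ are nonzero and comparable, uniformly in $k$.

If $w^k\to0$, the projection is eventually inactive. From then on,
$$
|\Psi_{\alpha_{k+1}}(Z^{k+1})|\ge\big(|z(\alpha_k)|-C(\alpha_k-\alpha_{k+1})\big)|\Psi_{\alpha_k}(Z^k)|.
$$
The products of these factors stay bounded away from zero. This contradicts $u^\top w^k\to0$. ∎

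**Proof of Theorem 2.** Suppose that $\psi\in\mathbb R^m$ satisfies
$$
(I-A)\psi=v/\theta-\mathbf 1,\qquad -(I-B^\top)\psi=u/\theta-\mathbf 1.\tag{16}
$$
Then $\ell^A=\psi-(u^\top\psi)\mathbf 1$ and $\ell^B=(v^\top\psi)\mathbf 1-\psi$, so there is a common lead $c=(v-u)^\top\psi$.

(a) For each edge choose a directed cycle through it, and add up these cycles. This gives positive edge weights whose Laplacian $\Lambda_0$ satisfies $\Lambda_0\mathbf 1=\Lambda_0^\top\mathbf 1=0$. Its quadratic form is positive on nonconstant vectors, so we can fix $\psi_0$ with $\psi_0^\top\Lambda_0\psi_0=m$.

For small $t>0$, put $\Lambda=t^2\Lambda_0$ and $\psi=\psi_0/t$. Then $\Lambda\psi$ and $\Lambda^\top\psi$ are $O(t)$. By the inverse function theorem, the equations
$$
\tilde u_i(\tilde v_i-1)=(\Lambda\psi)_i,\qquad \tilde v_i(\tilde u_i-1)=-(\Lambda^\top\psi)_i\tag{17}
$$
have solutions $(\tilde u_i,\tilde v_i)$ that tend to $(1,1)$ as $t\to0$. Define
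$$
A=I-\operatorname{diag}(\tilde u)^{-1}\Lambda,\qquad B=I-\Lambda\operatorname{diag}(\tilde v)^{-1}.
$$
For small $t$, Assumption 1 holds, $\tilde u^\top A=\tilde u^\top$ and $B\tilde v=\tilde v$.

Summing (17) gives $\tilde u^\top\tilde v=\mathbf 1^\top\tilde u=\mathbf 1^\top\tilde v$. Hence $\tilde u=u/\theta$ and $\tilde v=v/\theta$, and (17) becomes (16). Subtracting the two equations in (17) gives $\tilde v-\tilde u=(\Lambda+\Lambda^\top)\psi$. Therefore $c=2\theta\,\psi^\top\Lambda\psi=2\theta m$, which tends to $2$ as $t\to0$.

(b) Here $\Xi u=\theta_1\mathbf 1$ and $(I-\Xi)v=\theta_2\mathbf 1$ for some scalars $\theta_1,\theta_2$. In particular, $u\neq v$, and neither vector depends on $\Lambda$. We have $\theta=u^\top\Xi v+u^\top(I-\Xi)v=\theta_1+\theta_2$. It follows that
$$
\Xi(v-u)=v-\theta\mathbf 1,\qquad (I-\Xi)(u-v)=u-\theta\mathbf 1.
$$
So $\psi=\Lambda^+(v-u)/\theta$ satisfies (16), which gives the formula for $c$. Finally, $M=\Lambda(I-\Xi)\Xi\Lambda$ is symmetric. ∎

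**Proof of Theorem 3.** Now $\tau_k=0$ and $\varepsilon_k=\varepsilon=\alpha L$. By (9) and (10), $a_k$ and $b_k$ are comparable, and $a_{k+1}\lesssim a_k$. Also $a_0\lesssim R_0$.

**Step 1: An estimate on windows.** Fix $s$ and $K$. Let $D=\max_{s\le k\le s+K}\|\bar w^k\|$, and let $S^2$ and $R^2$ be the sums of $a_k^2$ and $\hat r_k^2$ over $s\le k<s+K$. Lemma 1 gives
$$
R^2+\max_{s\le k\le s+K}a_k^2\lesssim a_s^2+\varepsilon^2S^2.\tag{18}
$$
For small $\varepsilon$, (11) gives $\|\bar w^k\|^2/(4\theta)-Ca_k^2\le E_k\le C(\|\bar w^k\|^2+a_k^2)$. Summing (12) therefore yields
$$
D^2+S^2\lesssim\|\bar w^s\|^2+a_s^2+\varepsilon^2S^2+\varepsilon\sqrt K\,RD.
$$
Apply Young's inequality and (18) to the last term. We find $\gamma_0\in(0,1)$ such that, whenever $\varepsilon^2(1+\varepsilon^2K)\le\gamma_0$,
$$
\max_{s\le k\le s+K}\|\bar w^k-w'\|^2+\sum_{s\le k<s+K}a_k^2\lesssim\|\bar w^s-w'\|^2+(1+\varepsilon^2K)a_s^2\tag{19}
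$$
for every $w'\in\Omega^*$.

**Step 2: Part (a).** Put $\Gamma_k=\operatorname{dist}(\bar w^k,\Omega^*)+a_k/\varepsilon$. Apply (19) with $s=0$, $w'=w^*$ and window length $\lceil\varepsilon^{-2}\rceil$. This gives $s_0<\lceil\varepsilon^{-2}\rceil$ with $\Gamma_{s_0}\lesssim R_0$, and the iterates up to $s_0$ lie within $O(R_0)$ of $w^*$.

Let $K=\lceil C_1\chi^2/\varepsilon^2\rceil$, with $C_1\ge1$ chosen below. The condition for (19) holds once $\varepsilon\chi$ is small in terms of $C_1$. Given $s_j$, let $s_{j+1}$ minimize $a_k$ over $s_j\le k<s_j+K$. We show by induction that $\Gamma_{s_{j+1}}\le\Gamma_{s_j}/2$.

Use (19) with the solution nearest to $\bar w^{s_j}$. Throughout this window,
$$
\|\bar w^k-\bar w^{s_j}\|+a_k\lesssim\Gamma_{s_j},\qquad\text{and}\qquad a_{s_{j+1}}\lesssim\Gamma_{s_j}/\sqrt K,\tag{20}
$$
with constants independent of $C_1$ and $\kappa$. By the induction hypothesis, $\sum_{l\le j}\Gamma_{s_l}\lesssim R_0$. So, by (10) and (20), the points $w_i^{k+1}$ lie in the ball where (5) holds.

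Then (5) and (10) give $\operatorname{dist}(\bar w^k,\Omega^*)\lesssim(1+\kappa/\alpha)a_k$, that is, $\Gamma_k\lesssim\chi a_k/\varepsilon$. Hence $\Gamma_{s_{j+1}}\lesssim\Gamma_{s_j}/\sqrt{C_1}$, and a large $C_1$ closes the induction.

If some $\Gamma_{s_j}$ vanishes, the iteration is stationary at a solution from then on. Otherwise $s_j\to\infty$. In both cases (10) and (20) give a limit $w^\infty\in\Omega^*$ with $\|w_i^k-w^\infty\|\lesssim2^{-j}R_0$ for $k\ge s_j$. Since $s_j\le(j+1)K$, part (a) follows.

**Step 3: Part (b).** Here $\nu^k=0$ and $F(0)=0$. Put $Y^k=g^k-y^k+(I-B)\Pi w^k$, so that $\mathbf 1^\top Y^k=0$. By (6) and (10), $g^k=Y^k+O(a_k)$. Multiplying identity (22) of Appendix B by $I-B$ and using (7) gives $M\mu^k=-\Delta Y^k$.

The range of $M$ is $\mathbf 1^\perp$ (Appendix D), so $Y^k=MM^+Y^k$. By the symmetry of $M$ and Lemma 2,
$$
\langle g^k,\mu^k\rangle=-\langle M^+Y^k,\Delta Y^k\rangle+O(a_k\hat r_k)=-\tfrac12\Delta\langle Y^k,M^+Y^k\rangle+O(a_k\hat r_k).
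$$
Thus $E'_k=E_k+\frac12\langle Y^k,M^+Y^k\rangle$ satisfies (11) and $\Delta E'_k+\gamma a_k^2\le C\hat r_k^2$. Repeating Step 1 gives, for small $\varepsilon$ and all $w'\in\Omega^*$,
$$
\sup_{k\ge s}\|\bar w^k-w'\|^2+\sum_{k\ge s}a_k^2\lesssim\|\bar w^s-w'\|^2+a_s^2.
$$
With $s=0$ and (10), this proves the residual bound and provides a cluster point $w'\in\Omega^*$. Letting $s\to\infty$ along a subsequence with $\bar w^s\to w'$ proves convergence.

**Step 4: Part (c).** The matrix $M^+$ is not symmetric, and it annihilates $\mathbf 1$ on both sides. So there are $\zeta,\zeta'\perp\mathbf 1$, with entries at most $1/4$ in modulus, such that
$$
m_1:=\zeta^\top M^+\zeta'-\zeta'^\top M^+\zeta>0.
$$
Take $\mathcal X=\mathbb R^2$, $\kappa\ge1$ and
$$
J_i=\frac{I_2}{m\kappa}+\zeta_iS_1+\zeta_i'S_2,\qquad S_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad S_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
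$$
Each $F_i$ is $1$-Lipschitz, and (5) holds because $\sum_iJ_i=I_2/\kappa$. Moreover, $\sum_{i,j}M^+_{ij}J_iJ_j=m_0I_2+m_1S_1S_2$ for a real constant $m_0$, and $S_1S_2$ has eigenvalues $\pm\mathrm i$.

Let $\alpha$ be small with $\alpha\ge2c/(m_1\kappa)$, and put $t=\alpha/\kappa$. Then $ct\le m_1\alpha^2/2$. In the eigenbasis of $S_1S_2$, for $|\omega|\lesssim t$, Lemma 4 gives
$$
\Phi=\operatorname{diag}(d_+\omega-\mathrm it,\ d_-\omega-\mathrm it)+O(t\alpha^3),\qquad d_\pm=\theta^{-1}+m_0\alpha^2+\mathrm i(\pm m_1\alpha^2-ct).
$$
The point $\omega_+=\mathrm it/d_+$ has real part $t\operatorname{Im}d_+/|d_+|^2\gtrsim t\alpha^2$. On the circle $|\omega-\omega_+|=t\alpha^{5/2}$, the two displayed diagonal entries have exact orders $t\alpha^{5/2}$ and $t\alpha^2$. Both dominate the error, so $\det\Phi$ vanishes inside the circle by Rouché's theorem. Hence $\mathcal P(z-1)$ is singular for some $z$ with $|z|>1$.

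If $\{w^k\}$ is bounded, then $\tilde w=\sum_kz^{-k}w^k$ converges. From (2) and $\eta^0=\mathbf F(w^0)$ we get
$$
\mathcal P(z-1)\tilde w=z\big((zI-B)\otimes I_2\big)w^0.
$$
As $zI-B$ is invertible, this confines $w^0$ to a proper subspace. ∎

## 4 Examples

Both examples can be checked by hand.

**Two agents.** Theorem 2(b), with a unit edge weight and $\Xi=\operatorname{diag}(1/4,3/4)$, gives
$$
A=\frac14\begin{pmatrix}3&1\\3&1\end{pmatrix},\qquad B=\frac14\begin{pmatrix}1&1\\3&3\end{pmatrix},\qquad \ell^A=\begin{pmatrix}-1/3\\1\end{pmatrix},\qquad \ell^B=\begin{pmatrix}1\\-1/3\end{pmatrix}.
$$
The common lead is $2/3$. On (4) with $J=\mathbf 1$, the characteristic equation is
$$
z^2(z-1)-\mathrm i\alpha\big(2z^2-2z+\tfrac34\big)-\alpha^2(z-1)=0.
$$
Its dominant root satisfies $|z|^2=1-\frac3{16}\alpha^2+O(\alpha^4)$. With exact averaging, $A=B=\frac12\mathbf 1\mathbf 1^\top$, the dominant root satisfies $|z|^2=1+\alpha^2$ instead.

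**A directed cycle.** On $1\to2\to3\to1$, take
$$
(A_{13},A_{21},A_{32})=\big(\tfrac1{12},\tfrac16,\tfrac12\big),\qquad (B_{21},B_{32},B_{13})=\big(\tfrac14,\tfrac1{10},\tfrac16\big),
$$
with the diagonals fixed by stochasticity. Then $u=(6,3,1)^\top/10$, $v=(2,5,3)^\top/10$ and $\theta=3/10$. The vector $\psi=(0,4,4)^\top$ satisfies (16), so the common lead is $8/5$.

## 5 Conclusion

We characterized the static weights that make the push-pull primal-dual algorithm converge on all smooth convex problems, and showed that every strongly connected network of at least two agents carries such weights. Neither of the two matrices may be doubly stochastic. Two questions remain open here: whether Theorem 3(b) survives the presence of projections, and what replaces the common lead on time-varying networks.

## Appendix A: Proof of Lemma 1

Since $A$ is irreducible with positive diagonal, every $Z\in\mathbb R^{m\times d}$ satisfies
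$$
2\langle(I-A)Z,Z\rangle_u\ge\|Z\|_u^2-\|AZ\|_u^2=\frac12\sum_{i,j,l}u_iA_{ij}A_{il}\|Z_j-Z_l\|^2\gtrsim\|\Pi Z\|^2.\tag{21}
$$
Differencing (6) gives $\sigma^{k+1}-A\sigma^k+V\Delta\nu^k=-\Delta y^k$. Take the $u$-inner product with $2\sigma^{k+1}$:
$$
\|\sigma^{k+1}\|_u^2-\|A\sigma^k\|_u^2+\|\sigma^{k+1}-A\sigma^k\|_u^2+2\langle V\Delta\nu^k,\sigma^{k+1}\rangle_u=-2\langle\Delta y^k,\sigma^{k+1}\rangle_u.
$$
By (21) and $\Delta\sigma^k=(\sigma^{k+1}-A\sigma^k)-(I-A)\Pi\sigma^k$, the left side is at least $\Delta\|\sigma^k\|_u^2+\gamma\rho_k^2$.

On the right side, (7) gives $\Delta y^k=v\mathbf 1^\top H^k+\Delta e^k+O(\tau_k)$. Both $\sigma^k$ and $\sigma^{k+1}$ equal $\mathbf 1\delta^k+O(\rho_k)$, so
$$
\langle v\mathbf 1^\top H^k,\sigma^{k+1}\rangle_u=\theta\langle H^k,\sigma^k\rangle+O(\|H^k\|\rho_k)\ge-C\|H^k\|\rho_k.
$$
Also $\langle\Delta e^k,\sigma^{k+1}\rangle_u=\Delta\langle e^k,\sigma^k\rangle_u-\langle e^k,\Delta\sigma^k\rangle_u$. Put $U_k=\|\sigma^k\|_u^2+2\langle e^k,\sigma^k\rangle_u$. Young's inequality then gives
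$$
\Delta U_k+\gamma\rho_k^2\le C\big(\|H^k\|^2+\|e^k\|^2+\tau_k^2+\tau_ka_k\big).
$$
Sum this over $s\le k<N$, using $U_s\lesssim a_s^2$ and $U_N\ge\frac12\|\sigma^N\|_u^2-2\|e^N\|_u^2$. The stable recursion (8) gives
$$
\sum_{s\le k\le N}\|e^k\|^2\lesssim\|e^s\|^2+\sum_{s\le k<N}\|H^k\|^2.
$$
Since $\|H^k\|\le\varepsilon_ka_k$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

Insert $w^k=\mathbf 1\bar w^k+\ell^A\delta^k+\mu^k$ and $\sigma^k=\mathbf 1\delta^k+\Pi\sigma^k$ into (6). By (3),
$$
V\nu^k+v(\bar y^k+\delta^k/\theta)+(I-A)\mu^k+\Pi\sigma^k+e^k=0.\tag{22}
$$
Drop the index $k$ from $\delta,\mu,\hat r$, and put $\tilde\mu=V^{-1}(I-A)\mu$. Then
$$
\nu_i^k-\nu_j^k=-(\tilde\mu_i-\tilde\mu_j)+O(\hat r).\tag{23}
$$

We now compare different agents at different times. Monotonicity of $N_\Omega$ gives
$$
\langle\nu_i^{k+T}-\nu_j^k,\ w_i^{k+T+1}-w_j^{k+1}\rangle\ge0.
$$
For $k\le l\le k+T$ we have $\sigma^l=\mathbf 1\delta+O(\hat r)$. The second factor is therefore
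$$
(\ell_i^A-\ell_j^A+T)\delta+\mu_i-\mu_j+O(\hat r).
$$
In the first factor, $\nu_i^{k+T}-\nu_i^k=O(\hat r)$. Its inner product with $\delta$ is of second order, by the definition of $\rho_l$:
$$
\langle\nu_i^{k+T}-\nu_i^k,\delta\rangle=\sum_{l=k}^{k+T-1}\langle\Delta\nu_i^l,\sigma_i^{l+1}\rangle+O(\hat r^2)=O(\hat r^2).
$$
Together with (23), this proves the case $t=T$ of
$$
\big\langle\nu_i^k-\nu_j^k,\ (\ell_i^A-\ell_j^A+t)\delta+\mu_i-\mu_j\big\rangle\ge-C\hat r(\|\mu\|+\hat r).
$$
Exchanging $i$ and $j$ proves the case $t=-T$. The left side is affine in $t$, so the inequality also holds for $t=\ell_j^A-\ell_i^A\in[-T,T]$. By (23),
$$
\langle\tilde\mu_i-\tilde\mu_j,\mu_i-\mu_j\rangle\le C\hat r(\|\mu\|+\hat r).
$$

Multiply by $\pi_i\pi_j/2$ and sum over $i,j$. Since $\sum_i\pi_i=1$ and $\sum_i\pi_i\tilde\mu_i=0$, the left side becomes $\langle(I-A)\mu,\mu\rangle_u/\theta$. By (21) and $\Pi\mu=\mu$, this is at least $\gamma\|\mu\|^2$. Hence $\|\mu\|\lesssim\hat r$.

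The first three bounds in (10) now follow from the definitions and (22). For the fourth,
$$
\alpha_kF(w_i^{k+1})-\bar y^k=\alpha_k\sum_j\big(F_j(w_i^{k+1})-F_j(w_j^k)\big)=O(b_k),
$$
so $\alpha_kF(w_i^{k+1})+\nu_i^k=O(b_k)$. ∎

## Appendix C: Proof of Lemma 3

Put $\varphi^k=\alpha_kF(0)$, $\tilde\nu_i^k=\nu_i^k+\varphi^k$ and $\xi^k=(\ell^B)^\top(g^k-e^k)$. Then $\bar y^k=\mathbf 1^\top g^k+\varphi^k$, and (10) gives
$$
\|g^k\|+\|\xi^k\|+\|\tilde\nu_i^k\|\lesssim\varepsilon_k\|\bar w^k\|+b_k.\tag{24}
$$
By (3) and (7),
$$
u^\top y^k/\theta-\bar y^k=(\ell^B)^\top(I-B)y^k=\Delta\xi^k+O(\tau_k).
$$
Multiplying (6) by $u^\top/\theta$ therefore gives
$$
\delta^k/\theta+\mathbf 1^\top g^k+\Delta\xi^k+\sum_i\pi_i\tilde\nu_i^k=O(\tau_k).\tag{25}
$$

We take the inner product of (25) with $\hat w=\bar w^k+c\delta^k$. The common lead enters through the identity
$$
\mathbf 1\hat w=w^k-\mu^k+\ell^B\delta^k.\tag{26}
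$$

**Part (a): The first three terms.** We have
$$
\begin{aligned}
\langle\delta^k,\hat w\rangle&=\tfrac12\Delta\|\bar w^k\|^2+(c-\tfrac12)\|\delta^k\|^2,\\
\langle\mathbf 1^\top g^k,\hat w\rangle&\ge-\langle g^k,\mu^k\rangle+\langle(\ell^B)^\top g^k,\delta^k\rangle,\\
\langle\Delta\xi^k,\hat w\rangle&=\Delta\langle\xi^k,\bar w^k\rangle-\langle(\ell^B)^\top g^k,\delta^k\rangle+O(r_kb_k).
\end{aligned}
$$
The second line uses (26) and $\langle g^k,w^k\rangle\ge0$. The third is a summation by parts, as in the analysis of optimistic methods [5], and uses $e^k,\Delta\xi^k=O(r_k)$. The two terms containing $(\ell^B)^\top g^k$ cancel.

**Part (b): The normal cone terms.** Since $0\in\Omega^*$,
$$
0\le\langle\varphi^k,w_i^{k+1}\rangle\le\langle\tilde\nu_i^k,w_i^{k+1}\rangle.\tag{27}
$$
The definition of the normal cone gives $\langle\nu_i^k,\sigma_i^{k+1}\rangle\le0\le\langle\nu_i^{k+1},\sigma_i^{k+1}\rangle$. Hence $|\langle\nu_i^k,\sigma_i^{k+1}\rangle|\le\rho_k^2$. Also
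$$
\langle\varphi^k,\sigma_i^{k+1}\rangle=\Delta\langle\varphi^k,w_i^{k+1}\rangle+O\big(\tau_k(\|\bar w^k\|+b_k)\big).
$$
By (26) and Lemma 2, $\hat w=w_i^{k+1}+(\ell_i^B-1)\sigma_i^{k+1}+O(\hat r_k)$. Combining these facts,
$$
\langle\tilde\nu_i^k,\hat w\rangle\ge(\ell_i^B-1)\Delta\langle\varphi^k,w_i^{k+1}\rangle-C(\|\tilde\nu_i^k\|+b_k)\hat r_k-C\tau_k\|\bar w^k\|.
$$

**Part (c): The energy.** Define
$$
E_k=\frac{\|\bar w^k\|^2}{2\theta}+\langle\xi^k,\bar w^k\rangle+\sum_i\pi_i(\ell_i^B-1)\langle\varphi^k,w_i^{k+1}\rangle.
$$
Estimate (11) follows from (24) and (27). Parts (a) and (b) give
$$
\Delta E_k+\frac{c-1/2}\theta\|\delta^k\|^2\le\langle g^k,\mu^k\rangle+C(\|\tilde\nu^k\|+b_k)\hat r_k+C\tau_k\|\bar w^k\|.
$$
Now (12) follows from (24), Lemma 2, $b_k=\|\delta^k\|+\hat r_k$ and Young's inequality. If $\Omega=\mathbb R^d$ and the stepsize is constant, then $\tilde\nu^k=0$ and $\tau_k=0$, which gives the last assertion. ∎

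## Appendix D: Proof of Lemma 4

If $MZ=0$ with $Z\in\mathbb R^m$, then $(I-A)Z$ is a multiple of $v$ that is orthogonal to $u$, and so it vanishes. Thus $M$ has kernel $\mathbb R\mathbf 1$ and range $\mathbf 1^\perp$. Let the columns of $W$ be an orthonormal basis of $\mathbf 1^\perp$. Then $W^\top MW$ is invertible and $M^+=W(W^\top MW)^{-1}W^\top$.

Equations (3) give
$$
\begin{aligned}
\big((1+\omega)I-A\big)(\mathbf 1+\omega\ell^A)&=\omega(v/\theta+\omega\ell^A),\\
(\mathbf 1+\omega\ell^B)^\top\big((1+\omega)I-B\big)&=\omega(u/\theta+\omega\ell^B)^\top.
\end{aligned}
$$
Write $\mathcal J=\operatorname{diag}(J_1,\dots,J_m)$ and suppress the factors $\otimes I_n$. Multiply $\mathcal P(\omega)$ by $[\mathbf 1+\omega\ell^B,\,W]^\top$ on the left and by $[\mathbf 1+\omega\ell^A,\,W]$ on the right. Both matrices are invertible for small $\omega$. Using $u^\top\ell^A=v^\top\ell^B=0$, $u^\top A=u^\top$ and $Bv=v$, we obtain
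$$
\begin{pmatrix}
\omega^2/\theta-\mathrm i\alpha\omega\sum_i(1+\omega\ell_i^A)(1+\omega\ell_i^B)J_i+O(\omega^4)&-\mathrm i\alpha\omega\mathbf 1^\top\mathcal JW+O(\omega^2)\\[2pt]
-\mathrm i\alpha\omega W^\top\mathcal J\mathbf 1+O(\omega^2)&W^\top MW+O(\omega)
\end{pmatrix}.
$$
The lower right block is invertible. Its Schur complement, divided by $\omega$, is the required $\Phi$. ∎
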